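\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large Partial Means with Generated Regressors:\\
A Short Proof and a Correction of the Stochastic Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee (2018, Theorem 2) expands a three-step kernel estimator of a partial mean with generated regressors, uniformly in the outcome threshold and the treatment level. We give a short proof of the expansion from one maximal inequality, with no chaining and no entropy bounds. The printed statement needs a correction. It omits two smoothing biases and two trimming terms, and we show by example that each can exceed the stated remainder. With these terms restored, the expansion holds for the original estimator, under weaker assumptions and with a remainder bound that is at least as sharp.
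\end{abstract}

\section{Introduction}

This paper concerns the large-sample behavior of marginal integration when some regressors must first be estimated. Let $Y$ be an outcome, $T$ a continuous treatment, $V$ a control variable, $W$ a weight, and $\pi$ a trimming indicator. The parameter is the partial mean process
\begin{equation}\label{target}
F(y,t)=\E\big[F_{Y|TV}(y|t,V)\,W\pi(V)\big].
\end{equation}
Under conditional independence, it is a weighted distribution function of the potential outcome at treatment level $t$. The control variable $V=v_0(T,S)$ is an unknown function of observables. Lee (2018) estimates $v_0$, runs a kernel regression on the fitted values, and averages the result. Her main theorem writes the estimation error as the sum of three linear terms, one for each step, and a uniformly small remainder.

Our contribution is a simpler proof. We linearize in the first-step error $\hat v-v_0$ \emph{before} replacing sample averages by expectations. Every empirical process that remains is then linear in an estimated smooth function. After a Fourier expansion, the Cauchy--Schwarz inequality separates the random coefficients of that function from sample averages of fixed functions. The resulting inequality, Lemma~\ref{Lmax}, replaces the five stochastic equicontinuity lemmas in the original proof. It also gives the uniform kernel rates that the original proof quotes. The estimator with observed regressors needs no separate analysis.

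We do not prove the theorem word for word, because in that form it is false (Proposition~\ref{Pfalse}). Theorem~\ref{Tmain} keeps Lee's estimator and her three linear terms, holds under her hypotheses, and attains her remainder rate, but it displays four further terms. Her statement is thus true exactly when the sum of these terms is within her remainder bound. Corollary~\ref{Cprinted} gives primitive conditions for this.

Section~\ref{Ssetup} defines the estimator, Section~\ref{Sresults} states the expansion, and Section~\ref{Sexamples} examines the four terms. Assumptions and proofs are collected in the Appendix.

\subsection{Related Literature}

The closest work is Lee (2018), and we know of no other proof of this expansion. Her argument combines a bracketing central limit theorem with four variants of the chaining lemma of Mammen, Rothe, and Schienle (2012). We keep three of its ideas. The first is the distinction between the roles of $\hat V$ as a regressor and as an argument; see also Hahn and Ridder (2013). The second is the crude bound $\|\hat v-v_0\|_\infty/h$ for terms that enter quadratically. The third is the interchange of kernel smoothing and marginal integration, as in Newey (1994). Expansions for semiparametric problems are given by Escanciano, Jacho-Ch\'avez, and Lewbel (2014) and Mammen, Rothe, and Schienle (2016). Wu et al.\ (2026) avoid empirical process conditions by estimating the regressor on a separate sample. Here $\hat v$ may use the same sample as the later steps.

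The tools behind Lemma~\ref{Lmax} are classical. The bound on Fourier coefficients is the one in Bernstein's theorem on absolute convergence (Zygmund, 1959, Chapter VI). Series expansions have been used to control empirical processes by Gin\'e (1975) and Andrews (1991). What we add is an arrangement of the proof in which these tools suffice.

It is also known that estimated trimming can matter at first order. Chen and Gao (2026) study the boundary integrals that it produces. Branson et al.\ (2023) study the irregularity of trimmed effects of continuous treatments.

\section{Setup and Estimation}\label{Ssetup}

The data $(Y_i,T_i,S_i,W_i)$, $i\le n$, are i.i.d. The vectors $T$ and $V=v_0(T,S)$ have dimensions $d_t,d_v\ge1$, and $d=d_t+d_v$. The function $v_0$ and its estimator depend on $(T,S)$ through a subvector $S_v$ of dimension $d_1$. We write $P_n$ for the sample average and $P$ for the expectation over a new observation, with all estimated functions held fixed. For a kernel $k$, let $K(u)=\prod_lk(u_l)$ and $K_h(u)=h^{-\dim u}K(u/h)$. The bandwidth is $h\propto n^{-\eta}$.

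The threshold $y$ ranges over the support $\mathcal Y=[\underline y,\bar y]$ of $Y$, and $t$ ranges over a set $\mathcal T^*$. We usually suppress $(y,t)$ and write
\[
m(v)=F_{Y|TV}(y|t,v),\qquad f(v)=f_{TV}(t,v),\qquad
q(v)=\frac{\E[W|V=v]}{f_{T|V}(t|v)}.
\]
For a constant $c>0$, $\pi$ is the indicator of $\mathcal V^*=\{v:\inf_{t\in\mathcal T^*}f_{TV}(t,v)\ge c\}$. Lee's estimator of (\ref{target}) is constructed as follows.

\begin{description}
\item[Step 1.] Estimate $v_0$ by $\hat v$. Put $\hat V=\hat v(T,S)$ and $\hat e=\hat v-v_0$.

\item[Step 2.] Compute $\hat m=\hat p/\hat f$, where
\begin{align*}
\hat p(v)&=P_n\big[\one\{Y\le y\}K_h(T-t)K_h(\hat V-v)\big],\\
\hat f(v)&=P_n\big[K_h(T-t)K_h(\hat V-v)\big].
\end{align*}

\item[Step 3.] With $\hat\pi(v)=\one\{\inf_{t\in\mathcal T^*}\hat f(v)\ge c\}$, set
$\hat F(y,t)=P_n[\hat m(\hat V)W\hat\pi(\hat V)]$.
\end{description}

\section{Asymptotic Results}\label{Sresults}

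Assumptions~\ref{Asmooth}--\ref{Afirst} in the Appendix are those of Lee's theorem, slightly weakened; Section~\ref{Sremarks} gives the comparison. The kernel has order $r$. The first-step error is $o_p(n^{-\delta})$ in the supremum norm and $O_p(n^{\xi^*})$ in the H\"older norm of order $\alpha$.

\subsection{The original statement}

The influence of the regression step is governed by the function
\[
\varphi(Y,v)=\big(\one\{Y\le y\}-m(v)\big)\,q(v).
\]
Let $\nabla$ denote the gradient in $v$, and define
\begin{align*}
\Lambda(\iota)&=\int \hat e(\iota,s)'\,
\E\big[\pi(V)\nabla\varphi(Y,V)\,\big|\,T=\iota,S=s\big]\,f_{T|S}(\iota|s)\,dF_S(s),\\
\Delta_{yt}(\hat v)&=\Lambda(t)+P\big[\hat e'\,\nabla m(V)\,W\pi(V)\big].
\end{align*}
This is Lee's $\Delta_{yt}$, with her regions of integration written as the indicator $\pi$. Indeed, $w\nabla m(v)$ is her $ARG_{yt}(w,v)$. By the product rule, $f_{T|S}(t|s)\E[\nabla\varphi(Y,v)|T=t,S=s]$ equals
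\[
f_{T|S}(t|s)\Big\{-q(v)\nabla m(v)-\big(m(v)-F_{Y|TS}(y|t,s)\big)\nabla q(v)\Big\},
\]
which is her $REG_{yt}(s,v)$. Define the remainder $R_n(y,t)$ by
\begin{equation}\label{expansion}
\begin{split}
\hat F-F={}&P_n\big[K_h(T-t)\pi(V)\varphi(Y,V)\big]+\Delta_{yt}(\hat v)\\
&+(P_n-P)\big[m(V)W\pi(V)\big]+R_n.
\end{split}
\end{equation}
Multiplied by $\sqrt{nh^{d_t}}$, this is the display in her Theorem~2. That theorem asserts
\begin{equation}\label{printed}
\sup_{y\in\mathcal Y,\,t\in\mathcal T^*}|R_n(y,t)|=O_p(n^{-\kappa_1}+n^{-\kappa_2})
\end{equation}
for positive exponents satisfying
\begin{equation}\label{kappas}
\begin{split}
\kappa_1&<\min\Big\{\tfrac{1-d_v\eta}{2}+\delta-\eta,\ \tfrac{1-d_t\eta}{2}+\delta,\
\tfrac{1-d\eta}{2}+2(\delta-\eta)\Big\}-\tfrac{(\delta+\xi^*)d_1}{2\alpha},\\
\kappa_2&<\min\{1-d\eta,\ 2(\delta-\eta),\ r\eta+\delta\}.
\end{split}
\end{equation}

\subsection{The corrected expansion}

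Let $\varphi_h(Y,u)=\int K_h(u-v)\varphi(Y,v)\,dv$. Smoothing over $V$ and over $T$ produces the biases
\begin{align*}
B_1&=P\big[K_h(T-t)\pi(V)\,(\varphi_h-\varphi)(Y,V)\big],\\
B_2&=\int K_h(\iota-t)\Lambda(\iota)\,d\iota-\Lambda(t).
\end{align*}
Trimming produces
\begin{align*}
D_1&=P_n\big[\hat m(\hat V)W\{\hat\pi(\hat V)-\pi(V)\}\big],\\
D_2&=P_n\Big[K_h(T-t)\int K_h(\hat V-v)\varphi(Y,v)\{\pi(v)-\pi(V)\}\,dv\Big].
\end{align*}
The term $D_1$ collects the observations that $\hat\pi$ misclassifies. The term $D_2$ collects those within $O(h)$ of the boundary of $\mathcal V^*$, where the kernel smooths across the jump of $\pi$. Finally, put
\[
\rho_n=\sqrt{\frac{\log n}{nh^d}}+\frac{n^{-\delta}}{h}.
\]

\begin{Theorem}[Stochastic Expansion]\label{Tmain}
Let Assumptions~\ref{Asmooth}--\ref{Afirst} hold. Uniformly in $y\in\mathcal Y$ and $t\in\mathcal T^*$, we have $B_1=O(h^r)$, and the remainder in (\ref{expansion}) satisfies
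\[
R_n=B_1+B_2+D_1+D_2+O_p\big(n^{-\kappa}+\rho_n^2\big)
\]
for every $\kappa<(1-d_t\eta)/2+\delta-(\delta+\xi^*)d_1/(2\alpha)$. In particular, the last term is $O_p(n^{-\kappa_1}+n^{-\kappa_2})$ for all $\kappa_1,\kappa_2$ satisfying (\ref{kappas}).
\end{Theorem}

The last sentence holds because $\kappa=\kappa_1$ is admissible and $\rho_n^2=O(n^{-\kappa_2})$. Only the second of the three restrictions on $\kappa_1$ is needed.

\section{Examples}\label{Sexamples}

\subsection{When the original statement holds}

The trimming terms vanish if the weight is zero near the trimming boundary. This can be arranged by including in $W$ a fixed trimming function of the observables, as in Newey (1994).

\begin{Corollary}\label{Cprinted}
In addition to Assumptions~\ref{Asmooth}--\ref{Afirst}, suppose the following.
\begin{enumerate}
\item[(i)] $W=0$ unless $V\in\mathcal K$, where $\mathcal K$ is a compact set on which $\inf_{t\in\mathcal T^*}f_{TV}(t,\cdot)>c$.
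\item[(ii)] On a neighborhood of $\mathcal T^*$, the functions $v_0(\cdot,s)$, $f_{T|S}(\cdot|s)$, $F_{Y|TS}(y|\cdot,s)$, and $\hat e(\cdot,s)$ are $r-1$ times continuously differentiable. Their derivatives of orders $0,\dots,r-1$ are uniformly bounded for the first three functions, and uniformly $O_p(n^{-\delta})$ for $\hat e$.
\end{enumerate}
Then $R_n=B_1+O_p(n^{-\kappa}+\rho_n^2)$ uniformly. Hence (\ref{printed}) holds for all exponents in (\ref{kappas}) with $\kappa_2\le r\eta$.
\end{Corollary}

The condition on $\hat e$ is automatic when $\hat e(\iota,s)$ does not depend on $\iota$. This is the case for a first-stage residual $T-\E[T|S]$, and for the generalized propensity score at a fixed treatment level.

\subsection{When it fails}

\begin{Proposition}\label{Pfalse}
For each of $B_1,B_2,D_1,D_2$, there are a design satisfying all hypotheses of Theorem~2 of Lee (2018), and exponents satisfying (\ref{kappas}), such that this term is not $O_p(n^{-\kappa_1}+n^{-\kappa_2})$ and (\ref{printed}) fails.
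\end{Proposition}

The design for $D_1$ has an observed regressor and a density that crosses the level $c$ with nonzero slope. In it, $\sqrt{nh^{d_t}}(\hat F-F)$ is not even bounded in probability.

\section{Conclusion}

If the estimator is linearized first, one maximal inequality handles every stochastic term in the partial mean expansion. The same calculation shows which terms the original statement omits. When the trimming rule binds, inference has to account for $D_1$ and $D_2$. We do not derive the limit distribution for that case.

\appendix
\section*{Appendix}

The proof of Theorem~\ref{Tmain} starts from the identity
\begin{equation}\label{decomp}
\hat F-F=(P_n-P)\big[m(V)W\pi(V)\big]+A_n+Q_n+D_1,
\end{equation}
where
\[
A_n=P_n\big[\{\hat m(\hat V)-\hat m(V)\}W\pi(V)\big],\qquad
Q_n=P_n\big[(\hat m-m)(V)\,W\pi(V)\big].
\]
The term $A_n$ carries the role of $\hat V$ as an argument, and $Q_n$ its role as a regressor. Section~\ref{Sprelim} states the assumptions and the maximal inequality. Section~\ref{Sproofs} proves the results in the text, and Section~\ref{Slemma} proves the inequality.

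\section{Preliminaries}\label{Sprelim}

\paragraph{Notation.}
The letter $C$ denotes constants that do not depend on $n$, $y$, or $t$. For $\beta>0$, let $\underline\beta$ be the largest integer strictly below $\beta$. The H\"older norm $\|g\|_\beta$ is the largest supremum norm among the derivatives of $g$ of orders $0,\dots,\underline\beta$, plus the largest H\"older constant, with exponent $\beta-\underline\beta$, among those of order $\underline\beta$.

\begin{Assumption}[Smoothness]\label{Asmooth}
Let $r\ge2$ and $a>d_v/2$ be integers.
\begin{enumerate}
\item[(i)] $W$ is bounded, $F_Y$ is continuous with compact support $\mathcal Y$, and $f_{T|S}$ exists. The set $\mathcal T^*\times\mathcal V^*$ is a compact subset of the interior $\mathcal T_0\times\mathcal V_0$ of the support of $(T,V)$.
\item[(ii)] On $\mathcal T_0\times\mathcal V_0$, $f_{TV}$ is bounded away from zero. The functions $f_{TV}$ and $F_{Y|TV}(y|\cdot,\cdot)$ have continuous, uniformly bounded derivatives up to order $a+r$. The same holds for $f_V$ and $\E[W|V=\cdot]$ up to order $r$.
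\item[(iii)] $F_{Y|TV}(y|t,v)$ is H\"older continuous in $(y,t)$ with exponent $1/2$, uniformly in $v$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[Kernel and Bandwidth]\label{Akernel}
The kernel has bounded support, $\int k=1$, and $\int u^lk(u)\,du=0$ for $0<l<r$. Its derivatives up to order $a$ are Lipschitz. The bandwidth $h\propto n^{-\eta}$ satisfies $nh^{2r+d_t}=O(1)$ and $nh^d/\log n\to\infty$.
\end{Assumption}

\begin{Assumption}[First Step]\label{Afirst}
$S_v$ takes values in a compact convex set $\mathcal S_v\subset\R^{d_1}$ with nonempty interior, and $v_0$ is bounded. On $\mathcal S_v$, $\|\hat e\|_\infty=o_p(n^{-\delta})$ and $\|\hat e\|_\alpha=O_p(n^{\xi^*})$, where $\delta>\eta$, $\alpha>d_1/2$, and $\xi^*\ge0$.
\end{Assumption}

We use three standard facts. In the first two, $g$ is defined on a compact convex set $\mathcal X\subset\R^{d_x}$ with nonempty interior, and $C$ does not depend on $g$.

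\begin{enumerate}
\item[(F1)] \emph{Interpolation} (H\"ormander, 1976, Appendix A). For $0<\beta\le\alpha$,
$\|g\|_\beta\le C\|g\|_\infty^{1-\beta/\alpha}\|g\|_\alpha^{\beta/\alpha}$.

\item[(F2)] \emph{Whitney extension} (Stein, 1970, Chapter VI, Section 2). The function $g$ has an extension to $\R^{d_x}$ whose H\"older norm of order $\beta$ is at most $C\|g\|_\beta$.

\item[(F3)] \emph{Bernstein's inequality for a finite maximum} (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). If $|g_j|\le b$ and $Pg_j^2\le\sigma^2$ for $j\le N$, then
\[
\Big(\E\max_{j\le N}|(P_n-P)g_j|^2\Big)^{1/2}
\le C\Big(\sigma\sqrt{\frac{\log(1+N)}{n}}+\frac{b\log(1+N)}{n}\Big).
\]
\end{enumerate}

\begin{Lemma}[Maximal Inequality]\label{Lmax}
Let $\Theta$ be a fixed bounded subset of a Euclidean space, and let $1\le H=H_n\le n/\log n$. Let $G_\theta$, $\theta\in\Theta$, be nonrandom functions of one observation, possibly depending on $n$, such that
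\begin{equation}\label{family}
|G_\theta|\le CH,\qquad P|G_\theta|\le C,\qquad
|G_\theta-G_{\theta'}|\le Cn^C|\theta-\theta'|^{1/4}.
\end{equation}
Let $X$ be a fixed function of the observation with values in a set $\mathcal X$ as above, and let $\beta>d_x/2$. Then
\[
\sup_{\theta\in\Theta,\ y\in\mathcal Y}\ \sup_{\|g\|_\beta\le1}
\Big|(P_n-P)\big[g(X)\,G_\theta\,\one\{Y\le y\}\big]\Big|
=O_p\Big(\sqrt{\frac{H\log n}{n}}\Big).
\]
\end{Lemma}

Taking $g=1$ or $y=\bar y$ removes the corresponding factor. By homogeneity, the lemma applies to any data-dependent $g$, with the bound multiplied by $\|g\|_\beta$.

\subsection{Technical remarks}\label{Sremarks}

Our assumptions correspond to Assumptions 3--7 and the conditions of Theorem~1 in Lee (2018). We have written out some conventions that she uses. Compactness of the trimmed region is stated in her Section~2. Smoothness of $f_V$ follows by integrating $f_{TV}$ over $\mathcal T_0$, which has finite measure because $f_{TV}$ is bounded below. The density $f_{T|S}$ appears in her statement. Her Section~B.2 reads Assumption~7 as a bound on the H\"older norm and applies the entropy bound for H\"older balls on bounded convex sets. Her orders of differentiability are integers, so $a$ may be rounded up.

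We do not need conditional independence or smoothness of $v_0$. We also weaken her conditions $\delta>2\eta$ and $nh^{2d-d_t}/\log n\to\infty$.

The four terms are lost at the following points of her proof. The bias $B_1$ is dropped when the kernel integral over $v$ is replaced by its value at $V_i$, although her Theorem~1 does report a bias of order $h^r$. The term $B_2$ is bounded by $h^r\|\hat e\|_\infty$, a bound that ignores the derivatives of $\hat e$ in $t$. The terms $D_1$ and $D_2$ are discarded because a given observation contributes to them with probability tending to zero. That does not make their sample averages negligible at the required rate.

\section{Proofs of the Asymptotic Results}\label{Sproofs}

\subsection{Proof of Theorem~\ref{Tmain}}

All bounds are uniform in $(y,t)$. Fix a compact neighborhood $\mathcal N\subset\mathcal V_0$ of $\mathcal V^*$. We work on the event $\|\hat e\|_\infty\le n^{-\delta}$, whose probability tends to one. By Assumptions~\ref{Akernel} and~\ref{Afirst},
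\begin{equation}\label{small}
\rho_n\to0,\qquad h^r\le C\rho_n,\qquad \|\hat e\|_\infty\le h\rho_n.
\end{equation}

\paragraph{(I) Crude uniform rates.}
We first show that, for every multi-index $\lambda$ with $|\lambda|\le a$,
\begin{equation}\label{crude}
\sup_{\mathcal N}|\partial^\lambda(\hat f-f)|+\sup_{\mathcal N}|\partial^\lambda(\hat m-m)|
=O_p(\rho_nh^{-|\lambda|}).
\end{equation}
Put $L=(-1)^{|\lambda|}\partial^\lambda K$ and $L_h=h^{-d_v}L(\cdot/h)$. Then
\[
h^{|\lambda|}\partial^\lambda\hat p(v)=P_n\big[\one\{Y\le y\}K_h(T-t)L_h(\hat V-v)\big].
\]
The function $L$ is Lipschitz with compact support. By (\ref{small}), there is a fixed $\bar L\ge0$ with the same two properties such that
\[
|L_h(\hat V-v)-L_h(V-v)|\le\rho_n\bar L_h(V-v).
\]
The families $K_h(T-t)L_h(V-v)$ and $|K_h(T-t)|\bar L_h(V-v)$, indexed by $(t,v)\in\mathcal T^*\times\mathcal N$, satisfy (\ref{family}) with $H=h^{-d}$. By Lemma~\ref{Lmax}, the sample averages of the second family are $O_p(1)$, so replacing $\hat V$ by $V$ costs $O_p(\rho_n)$. By the same lemma, replacing $P_n$ by $P$ then costs $O_p(\rho_n)$. The resulting expectation is $h^{|\lambda|}\{\partial^\lambda(mf)(v)+O(h^r)\}$, because the kernel has order $r$. Hence
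\[
\partial^\lambda(\hat p-mf)=O_p(\rho_nh^{-|\lambda|})\quad\text{on }\mathcal N.
\]
The case $y=\bar y$ is the bound for $\hat f-f$. Since $f$ is bounded below, it follows that $\partial^\lambda(1/\hat f)=O_p(h^{-|\lambda|})$. Leibniz's rule applied to
\[
\hat m-m=\{(\hat p-mf)-m(\hat f-f)\}/\hat f
\]
completes the proof of (\ref{crude}).

\paragraph{(II) The argument term.}
Let $V\in\mathcal V^*$. By (\ref{small}) and (\ref{crude}), $\hat m-m$ changes by $O_p(\rho_n/h)\,h\rho_n=O_p(\rho_n^2)$ between $V$ and $\hat V$. Taylor's theorem for $m$ therefore gives
\begin{equation}\label{arg}
A_n=P_n\big[\hat e'\,\nabla m(V)\,W\pi(V)\big]+O_p(\rho_n^2).
\end{equation}

\paragraph{(III) The regressor term.}
Let $\chi$ be a fixed smooth function that equals one on $\mathcal V^*$ and is supported in the interior of $\mathcal N$. Put $\beta=(d_v+1)/2\le a$. By (\ref{crude}) and (F1), $g=\chi\cdot(\hat m-m)$ satisfies $\|g\|_\beta=O_p(\rho_nh^{-\beta})$ on a cube containing the support of $V$. Apply Lemma~\ref{Lmax} with $X=V$, $G=W\pi(V)$, and $H=1$. Replacing $P_n$ by $P$ in $Q_n$ costs
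\[
O_p\Big(\rho_n\sqrt{\frac{\log n}{nh^{d_v+1}}}\Big)=O_p(\rho_n^2).
\]
Since $\E[W|V=v]f_V(v)=q(v)f(v)$, we obtain
\[
Q_n=\int_{\mathcal V^*}(\hat m-m)\,f\,q\,dv+O_p(\rho_n^2)
=\int_{\mathcal V^*}(\hat m-m)\,\hat f\,q\,dv+O_p(\rho_n^2),
\]
where the second equality uses (\ref{crude}). The last integrand is exactly $P_n[K_h(T-t)K_h(\hat V-v)\varphi(Y,v)]$. Writing $\pi(v)=\pi(V)+\{\pi(v)-\pi(V)\}$ gives
\[
Q_n=P_n\big[K_h(T-t)\pi(V)\varphi_h(Y,\hat V)\big]+D_2+O_p(\rho_n^2).
\]

The function $\varphi$ has $r\ge2$ bounded derivatives in $v$. Thus, on $\mathcal N$,
\[
\varphi_h-\varphi=O(h^r),\qquad \nabla\varphi_h-\nabla\varphi=O(h^{r-1}),\qquad \nabla^2\varphi_h=O(1).
\]
The first bound shows that $B_1=O(h^r)$. The other two and (\ref{small}) show that, for $V\in\mathcal V^*$,
\[
\varphi_h(Y,\hat V)=\varphi_h(Y,V)+\hat e'\,\nabla\varphi(Y,V)+O(\rho_n^2).
\]
Also $P_n[|K_h(T-t)|\pi(V)]=O_p(1)$, by Lemma~\ref{Lmax} with $H=h^{-d_t}$. Therefore
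\begin{equation}\label{reg}
Q_n=P_n\Big[K_h(T-t)\pi(V)\big\{\varphi+(\varphi_h-\varphi)+\hat e'\,\nabla\varphi\big\}(Y,V)\Big]
+D_2+O_p(\rho_n^2).
\end{equation}

\paragraph{(IV) From averages to expectations.}
Consider the functions
\[
h^{-r}K_h(T-t)\pi(V)(\varphi_h-\varphi)(Y,V),\quad
K_h(T-t)\pi(V)\nabla\varphi(Y,V),\quad
W\pi(V)\nabla m(V).
\]
Because $\varphi=\one\{Y\le y\}q-mq$, each of their components has the form $G_\theta\one\{Y\le y\}+\tilde G_\theta$ with $\theta=(y,t)$. Both families satisfy (\ref{family}) with $H=h^{-d_t}$. The first two conditions follow from the bounds just used, which hold separately for $q$ and $mq$. For the third, $m$, $q$, and $mq$ are H\"older continuous in $\theta$ with exponent $1/2$ and have bounded second derivatives in $v$. By (F1) with orders $1$ and $2$, on balls of a fixed small radius, their gradients are H\"older continuous in $\theta$ with exponent $1/4$.

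By Lemma~\ref{Lmax}, the contribution of $\varphi_h-\varphi$ to (\ref{reg}) is
\[
B_1+O_p(h^r\rho_n)=B_1+O_p(\rho_n^2).
\]
For the two terms in (\ref{arg}) and (\ref{reg}) that contain $\hat e$, apply the lemma with $X=S_v$, with $g$ a component of $\hat e$, and with $\beta\in(d_1/2,\alpha]$. By (F1), replacing $P_n$ by $P$ in these terms costs
\[
O_p\Big(\|\hat e\|_\beta\sqrt{\frac{\log n}{nh^{d_t}}}\Big)
=O_p\Big(n^{-(1-d_t\eta)/2-\delta+(\delta+\xi^*)\beta/\alpha}\sqrt{\log n}\Big).
\]
This is $O_p(n^{-\kappa})$ when $\beta$ is close enough to $d_1/2$. Conditioning on $(T,S)$ gives
\[
P\big[K_h(T-t)\pi(V)\,\hat e'\,\nabla\varphi(Y,V)\big]
=\int K_h(\iota-t)\Lambda(\iota)\,d\iota=\Lambda(t)+B_2.
\]
The two expectations thus sum to $\Delta_{yt}(\hat v)+B_2$. Substituting (\ref{arg}) and (\ref{reg}) into (\ref{decomp}) proves the theorem. \qed

\subsection{Proof of Corollary~\ref{Cprinted}}

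By (i) and continuity, $\inf_tf_{TV}(t,\cdot)$ exceeds $c$ by a fixed margin on a neighborhood of $\mathcal K$. By (\ref{crude}), with probability tending to one, $\hat\pi(\hat V_i)=\pi(V_i)=1$ for all $i$ with $V_i\in\mathcal K$. On that event $D_1=0$.

The function $q$ vanishes off $\mathcal K$. A nonzero integrand in $D_2$ therefore requires $v\in\mathcal K$ and $|V-v|\le Ch$. For large $n$ these imply $\pi(v)=\pi(V)=1$. Hence $D_2=0$ with probability tending to one.

Extended by zero, $q$ and $mq$ have $r$ bounded continuous derivatives on $\R^{d_v}$. The conditional expectation in $\Lambda(\iota)$ equals
\[
F_{Y|TS}(y|\iota,s)\,\nabla q(v_0(\iota,s))-\nabla(mq)(v_0(\iota,s)).
\]
By (ii), the derivatives of $\Lambda$ of order $r-1$ are uniformly $O_p(n^{-\delta})$. So $B_2=O_p(h^{r-1}n^{-\delta})=O_p(h^r\rho_n)=O_p(\rho_n^2)$. The claims now follow from Theorem~\ref{Tmain}. \qed

\subsection{Proof of Proposition~\ref{Pfalse}}

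Let $V=S$ have density $f_V(v)=\frac3{10}(2-v^2)$ on $[-1,1]$. Let $T$ be uniform on $[0,1]$ and independent of $(Y,V)$, and let
\[
F_{Y|TV}(y|t,v)=y+y(1-y)v^2,\qquad 0\le y\le1.
\]
Conditional independence holds, with every potential outcome equal to $Y$. Take $\mathcal T^*=[\frac13,\frac23]$ and $c=f_V(\frac12)$, so that $\mathcal V^*=[-\frac12,\frac12]$. Let $W=w(V)$ for a smooth nonzero function $w\ge0$. Then $q=w$.

Let $k$ be a smooth kernel of order $r=4$, supported in $[-1,1]$, with $\mu_4=\int u^4k(u)\,du\ne0$. Take $h=n^{-1/8}$, $a=1$, $S_v=(T,S)$, $\alpha=2$, and $\xi^*=0$. Lee's bandwidth conditions hold, since $nh^9\to0$ and $nh^3/\log n\to\infty$. We evaluate all terms at $t=\frac12$.

In cases (a), (c), and (d) we take $\hat v=v_0$ and $\delta=1$. Then $B_2=0$, and (\ref{kappas}) reads $\kappa_1<\frac{13}{16}$ and $\kappa_2<\frac34$. So (\ref{printed}) asserts that $R_n=O_p(n^{-0.7})$.

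\paragraph{(a) The term $B_1$.}
Let $w$ be supported in $(0,\frac12)$, and let $y=\frac12$. By Corollary~\ref{Cprinted}, $R_n=B_1+O_p(n^{-0.7})$. For large $n$,
\[
B_1=\frac14\iint k(u)\{(v+hu)^2-v^2\}f_V(v+hu)w(v)\,du\,dv=-\frac3{40}\,\mu_4h^4\int w.
\]
This has exact order $n^{-1/2}$.

\paragraph{(b) The term $B_2$.}
Keep $w$ and $y$ as in (a). Let $\hat e(\iota,s)=n^{-0.35}\zeta((\iota-\frac12)/h)$, where $\zeta$ is smooth and compactly supported, $\zeta(0)=0$, and $\int k\zeta=1$. The derivatives of $\hat e$ up to order two tend to zero, so Lee's first-step conditions hold with $\delta=\frac13>2\eta$. Now (\ref{kappas}) reads $\kappa_1<\frac{23}{48}$ and $\kappa_2<\frac5{12}$, so (\ref{printed}) asserts that $R_n=O_p(n^{-0.4})$.

Condition (i) of Corollary~\ref{Cprinted} removes $D_1$ and $D_2$, and $B_1=O(n^{-1/2})$. Hence $R_n=B_2+O_p(n^{-0.4})$. But $\Lambda(\iota)=-\frac12\E[Vw(V)]\,n^{-0.35}\zeta((\iota-\frac12)/h)$, and so
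\[
B_2=-\tfrac12\E[Vw(V)]\,n^{-0.35},\qquad \E[Vw(V)]>0.
\]

\paragraph{(c) The term $D_1$.}
Let $w$ be supported in $(\frac14,\frac34)$ with $w(\frac12)>0$, and let $y=1$. Then $\hat m=m=1$ and $\varphi=0$, so
\[
R_n=D_1=P_n[w(V)(\hat\pi-\pi)(V)].
\]
Put $b_n=(nh^2)^{-1/2}=n^{-3/8}$. The estimator $\hat f(\frac12)$ has mean $c$, because $f_V$ is quadratic and $k$ has order four. By Lindeberg's theorem, $(\hat f(\frac12)-c)/b_n$ has a nondegenerate normal limit. The event $\hat f(\frac12)<c-b_n$ therefore has positive limiting probability.

Apply (\ref{crude}) with $\mathcal N=[-\frac34,\frac34]$, noting that $\rho_n/h\to0$ and $f_V'(v)=-\frac35v$. With probability tending to one, $-1<\hat f'<0$ on $[\frac14,\frac34]$. When both events occur, $\hat f<c$ and hence $\hat\pi=0$ on $[\frac12-b_n,\frac34]$. Since $\hat\pi\le1=\pi$ on $[\frac14,\frac12]$, it follows that
\[
D_1\le-P_n\big[w(V)\one\{\tfrac12-b_n\le V\le\tfrac12\}\big]=-b_n\{c\,w(\tfrac12)+o_p(1)\}.
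\]
The last step uses $nb_n\to\infty$. Because $\sqrt{nh}\,b_n\to\infty$, neither $D_1$ nor $\hat F-F=D_1+O_p(n^{-1/2})$ is $O_p((nh)^{-1/2})$. In particular, $R_n$ is not $O_p(n^{-0.7})$.

\paragraph{(d) The term $D_2$.}
Keep the design of (c), and let $y=\frac12$. Put $Z=(V-\frac12)/h$ and $J(z)=\int_z^\infty k(u)\,du-\one\{z\le0\}$. Then $D_2=P_nU_n$, where
\[
U_n=K_h(T-t)\big\{\varphi(Y,\tfrac12)J(Z)+O(h)\big\}\one\{|Z|\le1\}.
\]
We have $|U_n|\le C/h=o(\sqrt n)$, $P|U_n|=O(h)$, and
\[
PU_n^2\to c\,\E\big[\varphi(Y,\tfrac12)^2\,\big|\,V=\tfrac12\big]\int k^2\int J^2.
\]
The limit is positive, because $w(\frac12)>0$ and $J$ jumps at zero. By Lindeberg's theorem, $\sqrt n(D_2-\E D_2)$ has a nondegenerate normal limit. Thus $D_2$ is not $O_p(n^{-0.7})$. \qed

\section{Proof of Lemma~\ref{Lmax}}\label{Slemma}

For a nonrandom complex-valued function $A$ of one observation with $|A|\le1$, put
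\[
M(A)=\sup_{\theta,y}\big|(P_n-P)[A\,G_\theta\,\one\{Y\le y\}]\big|.
\]
We first show that
\begin{equation}\label{fixed}
\E M(A)^2\le CH\log n/n,
\end{equation}
with $C$ independent of $A$. The positive and negative parts of the real and imaginary parts of $AG_\theta$ satisfy (\ref{family}) with the same constants. We may therefore assume that $A=1$ and $G_\theta\ge0$.

Choose a subset of $\Theta$ with at most $n^C$ points such that moving $\theta$ to the nearest of them changes $G_\theta$ by at most $1/n$. Choose $\underline y=y_0\le\dots\le y_{n^2}=\bar y$ with $F_Y(y_j)=j/n^2$. The function $G_\theta\one\{Y\le y\}$ is monotone in $y$, and its mean increases by at most $CH/n^2$ between consecutive points $y_j$. So $M(A)$ exceeds the maximum over this finite grid by at most $C/n$. Now (F3), with $b$ and $\sigma^2$ of order $H$, gives (\ref{fixed}), since $H\log n/n\le1$.

Next let $\|g\|_\beta\le1$. Extend $g$ by (F2) and multiply it by a fixed smooth cutoff that equals one on $\mathcal X$. After a fixed rescaling of $X$, we may regard $g$ as $2\pi$-periodic in each coordinate, with $\|g\|_\beta\le C$. Let $g_z$, $z\in\mathbb Z^{d_x}$, be its Fourier coefficients.

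The finite difference of $g$ of order $\underline\beta+1$, with step $2^{-j}$ in coordinate $l$, is bounded by $C2^{-j\beta}$. Taking this difference multiplies $g_z$ by $(\exp(\mathrm iz_l2^{-j})-1)^{\underline\beta+1}$. The modulus of this factor is bounded away from zero when $2^j\le|z_l|<2^{j+1}$. Parseval's identity, summed over $l$, gives
\[
\sum_{2^j\le|z|_\infty<2^{j+1}}|g_z|^2\le C2^{-2j\beta},\qquad j\ge0.
\]
Fix $\gamma\in(d_x/2,\beta)$ and put $\omega_z=(1+|z|)^{-2\gamma}$. Then $\sum_z\omega_z<\infty$ and $\sum_z|g_z|^2/\omega_z\le C$. In particular, the Fourier series converges absolutely to $g$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sup_{\theta,y}\big|(P_n-P)[g(X)G_\theta\one\{Y\le y\}]\big|^2
&\le\Big(\sum_z|g_z|\,M\big(\exp(\mathrm iz'X)\big)\Big)^2\\
&\le C\sum_z\omega_z\,M\big(\exp(\mathrm iz'X)\big)^2.
\end{align*}
The right-hand side does not depend on $g$, and by (\ref{fixed}) its expectation is at most $CH\log n/n$. Markov's inequality completes the proof. \qed

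\end{document}
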